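\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lo}{\mathcal{L}_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}

\title{Tracking control of general nonlinear latent dynamic systems learned with nonzero loss in two environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spacecraft that is steered from images must first learn which features of the images describe its own state. Zhang and Xie proved that a latent prediction loss achieves this under three restrictions: the dynamics are an input-affine chain of integrators, the loss is exactly zero, and $l$ uncontrollable latents are observed in $l+1$ training environments. In this work, all three restrictions are relaxed. Besides smooth chains, we treat every complete, strongly accessible nonlinear system on a manifold with finite fundamental group, with arbitrary continuous dependence on the input. We prove that a prediction residual of size $\eps$ places the representation within $O(\eps)$ of a bi-Lipschitz function of the controllable state alone, on each compact set. No decoder and no bound on the derivatives of the encoder are needed. When the residual is uniformly small, a predictive controller tracks with error $O(\eps)$ in unseen environments. Two generic training environments suffice for every $l$. For systems with a continuous symmetry, this number is optimal, and our condition on the environments is also necessary when they are autonomous, analytic and of linear growth. For a generic system and zero loss, one arbitrary environment suffices. As an application, we treat spacecraft attitude dynamics on $SO(3)\times\R^3$.
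\end{abstract}

\section{Introduction}
Tracking controllers are usually designed for a measured state. A spacecraft that relies on a camera has instead a high-dimensional signal, in which its attitude is mixed with illumination, background motion and other variables that it does not need to control. A common approach is to learn an encoder together with a latent dynamic model and to plan in the latent space \cite{watter,hafner}. Convergence in that space says little about the spacecraft unless the encoder separates different states and ignores everything else.

Identifiable representation learning addresses this question. Ahuja et al.\ \cite{ahuja} show that a known mechanism identifies the latents up to its equivariances, and \cite{zx0} identifies discrete-time systems in controllable canonical form. The closest work is that of Zhang and Xie \cite{zx}, who study
\begin{equation}\label{chain}
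q^{(k)}=F(z)+B(z)u,\qquad z=(q,\dot q,\dots,q^{(k-1)})\in\R^{nk},
\end{equation}
with $B$ positive and diagonal. Their Theorem 3.1 states that zero prediction loss identifies $z$ up to a diffeomorphism. Their Theorem 3.4 extends this, and the resulting tracking property, to $l$ uncontrollable latents, given $l+1$ environments whose vector fields are affinely independent at every point. They leave general nonlinear systems as an open problem.

Quantitative identification is known for linear latent dynamics with Gaussian noise, from finite samples \cite{mhammedi} and from small excess prediction risk \cite{cwm}. For linear systems, \cite{toso} shows that exact action reconstruction makes an affine encoder injective on the reachable subspace. Lutkus et al.\ \cite{lutkus} allow nonlinear dynamics and a nonzero residual. They prove convergence to the preimage of a latent sublevel set, but do not show that this preimage is small. Distractors are removed in \cite{efroni} for finitely many controllable states, and \cite{wang} identifies latent diffusions from two environments with different noise covariances. To our knowledge, no earlier result derives a bound on the true tracking error of a general nonlinear system from the latent prediction loss alone.

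In this work, we prove such a bound. The main contributions are as follows.
\begin{itemize}
\item We extend the identifiability theorem of \cite{zx} to non-affine and underactuated systems on manifolds, to nonzero loss with a linear rate, and to environments that satisfy only a Lie bracket condition (Theorem \ref{main}). This gives tracking with error $O(\eps)$ (Theorem \ref{track}).
\item We reduce the number of environments from $l+1$ to two. We show that this number and the bracket condition are sharp for uniform error bounds (Theorem \ref{number}).
\item At zero loss, we show that a generic system needs no variation of the environment at all (Theorem \ref{rigid}).
\end{itemize}

Several tools are borrowed. The rank condition and the flow charts come from geometric control \cite{sj,jurdjevic}, and Theorem \ref{exact} adapts the classical equivalence arguments of \cite{krener,sussmann}. Integrating an error along families of trajectories is a known way to prove hypoelliptic Poincar\'e inequalities \cite{nz,anceschi}. The genericity argument for pairs of vector fields follows Lobry \cite{lobry}. The step specific to our problem is to use trajectories that switch between environments and move the uncontrollable latents, while both the true state and the unknown model return exactly to their starting points.

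\section{Preliminaries}
\subsection{Latent Dynamic Systems}
Let $\Z$ be a connected smooth $d$-dimensional manifold without boundary, embedded as a closed subset of $\R^N$. Distances are measured in $\R^N$. The input set $\U\subset\R^n$ is closed. In training environment $i\in\{1,\dots,n_e\}$, the system is
\begin{equation}\label{system}
\dot z=f_u(z),\qquad \dot s=G_i(s,z,u),\qquad x=g(z,s),
\end{equation}
where $z\in\Z$, $s\in\R^l$, and the mixing function $g$ is injective. We call $f$ the plant. Following \cite{zx}, we call $s$ the uncontrollable latent, although here it may be driven by the plant. The environments are \emph{autonomous} if $G_i=G_i(s)$, as in \cite{zx}. We write $y=(z,s)$ and $V_{u,i}=(f_u,G_i)$.

All vector fields, true or estimated, are $C^\infty$ in the state, and they and their state derivatives are jointly continuous in the state and $u$. The learner knows $\Z$ and observes $x$ and $u$. It does not know $f$, $G_i$ or $g$.

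\subsection{Rank Conditions}
For a family of vector fields $\{V_\alpha\}$, a \emph{bracket of the pair} $(\beta,\gamma)$ is a field
\begin{equation}\label{bracket}
\ad_{V_{\alpha_1}}\cdots\ad_{V_{\alpha_j}}(V_\beta-V_\gamma),\qquad j\ge0,
\end{equation}
where $\ad_VX=[V,X]$. The real linear span $\Lo$ of all brackets is an ideal in the Lie algebra generated by the family. The family is \emph{strongly accessible} if $\Lo$ spans every tangent space \cite{sj}.

Throughout, we assume one of the following two settings.
\begin{itemize}
\item[(P1)] The plant is strongly accessible, each $f_u$ is complete, and $\pi_1(\Z)$ is finite. Every strongly accessible family $\hat f_u$ on $\Z$ is an admissible model.
\item[(P2)] The plant has the form \eqref{chain}, with $\U=\R^n$. Admissible models have the same form, with the diagonal of $\hat B$ bounded below by a positive constant. Completeness is not assumed.
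\end{itemize}
Setting (P2) is that of \cite{zx} with smooth coefficients. Its systems are strongly accessible. Indeed, let $\mathbf 1_j$ be the $j$-th unit vector. Induction on $m$ shows that
\begin{equation}\label{frame}
\ad_{f_0}^m(f_{\mathbf 1_j}-f_0),\qquad 0\le m<k,\quad 1\le j\le n,
\end{equation}
has component $(-1)^mB\mathbf 1_j$ along $q^{(k-1-m)}$ and no component along lower derivatives. These fields therefore form a basis.

The condition on the environments is the following. It is void when $l=0$.
\begin{itemize}
\item[(E)] In the family $\{V_{u,i}\}$, the brackets of pairs $((u,i),(u,i'))$ with equal inputs span $\{0\}\times\R^l$ at every point.
\end{itemize}
These brackets always have zero $z$-component. For autonomous environments, (E) says that $\{G_i\}$ is strongly accessible. The hypothesis of \cite[Theorem 3.4]{zx} is the special case in which only $j=0$ is used in \eqref{bracket}.

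We need two standard facts. A map $T$ \emph{relates} $V$ to $\hat V$ if $DT\,V=\hat V\circ T$.

\begin{lemma}\label{related}
If a $C^1$ map $T$ relates smooth fields $V_1,V_2$ to smooth fields $\hat V_1,\hat V_2$, then it relates $[V_1,V_2]$ to $[\hat V_1,\hat V_2]$.
\end{lemma}
\begin{proof}
For a smooth function $\varphi$, the function $V_2(\varphi\circ T)=(\hat V_2\varphi)\circ T$ is $C^1$. Hence $V_1V_2(\varphi\circ T)=(\hat V_1\hat V_2\varphi)\circ T$. Exchange the indices and subtract, using that $[V_1,V_2]=V_1V_2-V_2V_1$ on distributions.
\end{proof}

A \emph{word} $w$ is a finite list of letters $(\alpha,t)$ with $t\in\R$. Its flow $\Phi_w$ follows each $V_\alpha$ for time $t$, in the order listed. The word $w^{-1}$ reverses the order and the signs of the durations. We write $\phi_w$ and $\hat\phi_w$ for the flows of the plant and the model.

\begin{lemma}\label{chart}
Suppose brackets of the pairs $(\beta_m,\gamma_m)$, one for each $m$, form a basis at $y_0$. There are words $w_m$ with arbitrarily small durations such that, if $w(a)$ is the concatenation of the blocks
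\begin{equation}\label{block}
w_m^{-1}\,(\gamma_m,-a_m)\,(\beta_m,a_m)\,w_m,
\end{equation}
then $a\mapsto\Phi_{w(a)}(y_0)$ sends $0$ to $y_0$ and has an invertible derivative there.
\end{lemma}
\begin{proof}
Each block is the identity when $a_m=0$. The $m$-th column of the derivative is $(\Phi_{w_m})_*(V_{\beta_m}-V_{\gamma_m})(y_0)$. If the $m$-th bracket has labels $\alpha_1,\dots,\alpha_j$, take $\Phi_{w_m}=\Phi_{(\alpha_1,t_1)}\circ\dots\circ\Phi_{(\alpha_j,t_j)}$. Applying $\partial_{t_1}\cdots\partial_{t_j}$ to the column at $t=0$ gives $(-1)^j$ times the bracket. Use separate durations for each column. The determinant then has a nonzero mixed derivative at zero, so it is nonzero for some arbitrarily small durations.
\end{proof}

\subsection{Tracking of Latent Dynamic Systems}
The reference is a bounded curve $z_d(t)$, given only through $x_d(t)=g(z_d(t),s_d(t))$. The tracking error is $e=z-z_d$. We call $z_d$ \emph{trackable from distance $\delta>0$} if there are a compact set $\U_c\subset\U$ and constants $M\ge1$, $\lambda>0$ with the following property. For every $t_0\geq0$ and every state with $|e(t_0)|\le\delta$, some measurable input with values in $\U_c$ gives
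\begin{equation}\label{trackable}
|e(t)|\le M\exp(-\lambda(t-t_0))\,|e(t_0)|,\qquad t\ge t_0 .
\end{equation}
This condition is necessary for uniform exponential tracking with bounded inputs, even if $f$ is known and $z$ is measured.

\section{Materials and Methods}
We learn an encoder $\hat z=h(x)\in\Z$ and an admissible model $\hat f$. We assume that $\tau=h\circ g$ is $C^1$. The prediction residual $\dot{\hat z}-\hat f_u(\hat z)$ equals
\[
r_i(y,u)=D\tau(y)V_{u,i}(y)-\hat f_u(\tau(y)).
\]
Fix $1\le p\le\infty$, a continuous weight $\rho(y,u)>0$, and a probability measure $\nu$ with support $\U$. The training error is
\begin{equation}\label{loss}
\eps=\max_i\|\rho\,r_i\|_{L^p(dy\otimes\nu)} .
\end{equation}
If $p=2$ and $\rho^2$ is the density of the data, then $\eps^2$ is the loss of \cite{zx} in the worst environment. By continuity, $\eps=0$ means that every $r_i$ vanishes identically.

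\subsection{Learning for Fully Controllable Systems}
We begin with zero loss and no uncontrollable latents. This case will describe the limits of approximate solutions.

\begin{theorem}\label{exact}
Suppose $l=0$ and $\eps=0$. Then $\tau$ is a smooth diffeomorphism onto an open subset of $\Z$, and it relates each $f_u$ to $\hat f_u$. It is onto $\Z$ under (P1), and also under (P2) if $B$ is bounded.
\end{theorem}
\begin{proof}
Zero loss says that $\tau$ relates $f_u$ to $\hat f_u$. By Lemma \ref{related}, it relates corresponding brackets. The brackets of the model span, so $D\tau$ is invertible. Locally, $D\tau=(\hat{\mathbf X}\circ\tau)\mathbf X^{-1}$ for smooth matrices of brackets $\mathbf X,\hat{\mathbf X}$. Hence $\tau$ is smooth, by induction on the order of differentiability.

Assume (P1). Every word can be run on the plant, and uniqueness of solutions gives $\hat\phi_w\circ\tau=\tau\circ\phi_w$. By Lemma \ref{chart}, the orbits of the model under words are open. Since $\Z$ is connected, there is only one orbit, so $\tau$ is onto.

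Fix $\hat z$. Choose words such that $a\mapsto\hat\phi_{w(a)}(\hat z)$ maps a ball $\mathcal B$ diffeomorphically onto a neighborhood $W$ of $\hat z$, and let $a(\cdot)$ be its inverse. The map $(a,z)\mapsto\phi_{w(a)}(z)$ from $\mathcal B\times\tau^{-1}(\hat z)$ to $\tau^{-1}(W)$ has the continuous inverse
\[
z'\mapsto\big(a',\phi_{w(a')}^{-1}(z')\big),\qquad a'=a(\tau(z')).
\]
The fiber is discrete, so $\tau$ is a covering map. It induces an injection of the finite group $\pi_1(\Z)$ into a group of the same order. This injection is onto, so the covering has one sheet.

Under (P2), injectivity is due to \cite{zx}, and we recall the reason. The fields \eqref{frame} with $m\le k-2$ annihilate the first block of $\tau$, which is therefore a function $\tau_q(q)$. The fields with $m=k-1$ give $D\tau_q=\hat BB^{-1}$. Thus $\tau_q$ acts componentwise and is strictly increasing in each component. The later blocks are its time derivatives, and have the form $D\tau_q(q)q^{(j)}$ plus a function of $q,\dots,q^{(j-1)}$. So $\tau$ is injective. If $B$ is bounded, the diagonal of $D\tau_q$ is bounded away from zero, and $\tau_q$ and $\tau$ are onto.
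\end{proof}

The global hypotheses cannot simply be omitted.
\begin{itemize}
\item On the circle, $\dot z=u$ admits the two-to-one encoder $\tau(z)=2z$. On $\mathbb C$, the incomplete plant $\dot z=\exp(-z)u$ admits $\tau=\exp$.
\item For $\ddot q=2q\dot q^2/(1+q^2)+(1+q^2)u$, the encoder $\hat q=\arctan q$ gives $\ddot{\hat q}=u$ and is not onto. A linear latent controller can then drive $\hat q$ to $\pi/2$, so that $q$ escapes in finite time. For this reason Theorem \ref{track} treats unbounded $B$ separately.
\end{itemize}

\subsection{Learning and Control with Uncontrollable Latents and Nonzero Loss}
\subsubsection{Representation and Model Learning}
Fix a set $\mathcal M$ of admissible models that is compact for locally uniform convergence, on $\Z\times\U$, of $\hat f$ and its first two state derivatives. A smooth network with weights in a compact set is an example, if a fixed finite list of its brackets is constrained to have a Gram determinant bounded away from zero. This constraint plays the role of the lower bound on $\hat B$ in \cite{zx}.

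Fix also a continuous function $\Lambda(y)$. A \emph{learned pair} is any $(h,\hat f)$ with $\hat f\in\mathcal M$, $|\tau|\le\Lambda$ and $\eps<\infty$. It need not minimize \eqref{loss}. Constants below may depend on $f,G_i,p,\rho,\nu,\mathcal M,\Lambda$, but never on the learned pair.

\begin{theorem}\label{main}
Suppose (E) holds. To each learned pair one can assign a $C^2$ map $\bar\tau:\Z\to\R^N$ with the following properties. For every compact $K\subset\Z$ there are $L\geq1$ and $\eps_0>0$, and for every ball $S\subset\R^l$ there is $C=C(K,S)$, such that:
\begin{enumerate}
\item $\|\tau(z,s)-\bar\tau(z)\|_{L^p(K\times S)}\le C\eps$.
\item If $\eps\le\eps_0$, then $L^{-1}|z-z'|\le|\bar\tau(z)-\bar\tau(z')|\le L|z-z'|$ for all $z,z'\in K$.
\item If $\eps=0$, then $\tau=\bar\tau$ does not depend on $s$ and satisfies the conclusions of Theorem \ref{exact}.
\end{enumerate}
\end{theorem}

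\begin{proof}
\textbf{Step 1: a chart in which the model sees only $z$.}
Fix $y_0=(z_0,s_0)$ and a compact neighborhood $Q$ of it. Choose $d$ brackets of the fields $V_{u,1}$ whose $z$-components form a basis at $z_0$, and $l$ independent brackets supplied by (E). Together they form a basis at $y_0$. Lemma \ref{chart} gives words $w(a,b)$, with $a\in\R^d$ and $b\in\R^l$. We take them so short that the path of $w(0,0)$ from $y_0$ stays in the interior of $Q$.

In each of the last $l$ blocks \eqref{block}, the two middle letters have the same input and opposite durations. Such a block acts as the identity on any system whose vector field depends on the label $(u,i)$ only through $u$. This applies to the plant and to every model. Therefore
\begin{equation}\label{cancel}
\phi_{w(a,b)}=\phi_{w(a,0)},\qquad \hat\phi_{w(a,b)}=\hat\phi_{w(a,0)}
\end{equation}
wherever the flows are defined. In particular, the invertible derivative of $(a,b)\mapsto\Phi_{w(a,b)}(y_0)$ at zero is block triangular. So $a\mapsto\phi_{w(a,0)}(z_0)$ also has an invertible derivative at zero.

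Let $\mathbf u$ be the finite list of input values that occur in the words. We allow $\mathbf u$ to vary, changing each value at all its occurrences. This preserves \eqref{cancel}. The inverse function theorem with parameters gives a ball $\mathcal B\subset\R^{d+l}$ about zero, bounded neighborhoods $\Omega$ of $y_0$ and $O$ of the original list, and an open box $W\times W'$ containing $y_0$. They can be chosen so that the following hold uniformly for $y=(z,s)\in\Omega$ and $\mathbf u\in O$:
\begin{itemize}
\item the path of $w(a,b)$ from $y$ stays in $Q$ for all $(a,b)\in\mathcal B$;
\item $(a,b)\mapsto\Phi_{w(a,b)}(y)$ is a diffeomorphism, with bounded Jacobian, from $\mathcal B$ onto a set containing $W\times W'$;
\item $a\mapsto\phi_{w(a,0)}(z)$ is injective on the projection of $\mathcal B$, and its inverse is bounded in $C^2(W)$.
\end{itemize}
None of these choices involves the learned pair.

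\textbf{Step 2: a local estimate.}
The set $\tau(Q)$ lies in a fixed compact subset of $\Z$. Using a tubular neighborhood and a cutoff, extend $\hat f_u$ from this subset to a field on $\R^N$. Its $C^2$ norm can be bounded uniformly over $\mathcal M$ and over the inputs in $O$. In this step, $\hat\phi$ denotes the flows of the extension, which are globally defined and satisfy \eqref{cancel}.

Along a letter with label $(u,i)$, the encoded path solves $\dot{\hat z}=\hat f_u(\hat z)+r_i$. Gronwall's inequality, applied forward or backward on each letter, gives
\begin{equation}\label{gronwall}
\big|\tau(\Phi_{w(a,b)}(y))-\hat\phi_{w(a,0)}(\tau(y))\big|\le C\,\mathcal I(y,\mathbf u,a,b),
\end{equation}
where
\[
\mathcal I=\sum_m\int_0^1|r_{i_m}(y_{m,\theta},u_m)|\,d\theta .
\]
Here $(u_m,i_m)$ is the label of the $m$-th letter, and $y_{m,\theta}$ is the point reached after a fraction $\theta$ of that letter.

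For fixed $\mathbf u,a,b,m,\theta$, the map $y\mapsto y_{m,\theta}$ is a composition of flows of the true system. It is a diffeomorphism of $\Omega$ into $Q$, with Jacobian uniformly bounded away from zero. The weight $\rho$ is bounded below on compact sets. For $p<\infty$, Jensen's inequality and a change of variables therefore give
\[
\int_O\int_\Omega\int_{\mathcal B}\mathcal I^p\,da\,db\,dy\,d\mathbf u\le C\eps^p,
\]
where $d\mathbf u$ is the product of copies of $\nu$. The set $\Omega\times O$ has positive measure. Hence some $(y,\mathbf u)$ in it satisfies $\|\mathcal I(y,\mathbf u,\cdot,\cdot)\|_{L^p(\mathcal B)}\le C\eps$. For $p=\infty$, every $(y,\mathbf u)$ does.

With this choice, define $P:W\to\R^N$ by
\[
P(\phi_{w(a,0)}(z))=\hat\phi_{w(a,0)}(\tau(y)).
\]
The encoder enters this definition only through the single value $\tau(y)$. Step 1 and \eqref{gronwall} give
\begin{equation}\label{local}
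\|P\|_{C^2(W)}\le C,\qquad \|\tau-P\|_{L^p(W\times W')}\le C\eps .
\end{equation}

\textbf{Step 3: gluing.}
Fix a locally finite smooth partition of unity on $\Z$, subordinate to the sets $W$ obtained at the points $(z_0,0)$. Use it to combine the corresponding maps $P$ into $\bar\tau$. Then $\bar\tau$ is bounded in $C^2$ on compact sets, uniformly over learned pairs. Moreover, $\|\tau-\bar\tau\|_{L^p}\le C\eps$ on a fixed box around each point $(z_0,0)$.

Suppose the last estimate holds on a box $W_1\times W_1'$. Let $W\times W'$ be a box from Step 2 with $z_0\in W\cap W_1$ and $W'\cap W_1'\neq\emptyset$. Neither $P$ nor $\bar\tau$ depends on $s$, so the triangle inequality on the overlap gives $\|P-\bar\tau\|_{L^p(W\cap W_1)}\le C\eps$. The estimate therefore also holds on $(W\cap W_1)\times W'$. A finite chain of boxes carries it from $(z_0,0)$ to any $(z_0,s_0)$. A finite cover of $K\times\overline S$ proves conclusion 1.

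\textbf{Step 4: limits as $\eps\to0$.}
We prove the following property.
\begin{itemize}
\item[($*$)] Every sequence of learned pairs with $\eps_j\to0$ has a subsequence along which $\bar\tau_j$ converges, in $C^1$ on compact sets, to a map $T$ satisfying the conclusions of Theorem \ref{exact}.
\end{itemize}
By the Arzel\`a--Ascoli theorem and compactness of $\mathcal M$, we may assume $\bar\tau_j\to T$ in $C^1_{\rm loc}$ and $\hat f^j\to\hat f\in\mathcal M$. Conclusion 1 gives $\tau_j\to T$ in $L^1_{\rm loc}$, so $T$ takes values in the closed set $\Z$. Along a further subsequence, the residuals in environment 1 tend to zero in $L^1_{\rm loc}(dy)$ for $\nu$-almost every $u$.

For such $u$, we have $V_{u,1}\tau_j\to V_{u,1}T$ as distributions. We also have $\hat f^j_u\circ\tau_j\to\hat f_u\circ T$ in $L^1_{\rm loc}$, since $|\tau_j|\le\Lambda$ and the models are uniformly Lipschitz on compact sets. Thus $DT\,f_u=\hat f_u\circ T$ for a dense set of $u$, and for all $u$ by continuity. Theorem \ref{exact} applies to $T$, which proves ($*$).

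The injective immersion $T$ is bi-Lipschitz on $K$, and the Lipschitz constant of $\bar\tau_j-T$ on $K$ tends to zero. If conclusion 2 failed, there would be pairs with $\eps_j\le1/j$ for which it fails with $L=j$. This contradicts ($*$). Conclusion 3 follows from conclusion 1 and Theorem \ref{exact}.
\end{proof}

Some remarks on Theorem \ref{main} follow.
\begin{itemize}
\item The switches between environments and the negative durations occur only in the proof. The data consist of states and velocities within each separate environment.
\item At zero loss, $\mathcal M$ and $\Lambda$ impose no restriction, since one can take $\mathcal M=\{\hat f\}$ and $\Lambda=|\tau|$. Conclusion 3 thus contains the identifiability statements of \cite{zx} for smooth systems.
\item The linear rate is optimal. Let $\U$ be compact and $\hat f=f$. Let $\tau(\cdot,s)$ be the flow, for time $\epsilon\chi(s)$, of a nonzero compactly supported field, where $\chi$ is a bump function. Then $\eps=O(\epsilon)$, and the distance from $\tau$ to the functions of $z$ is of order $\epsilon$.
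\end{itemize}

\subsubsection{Controller Design}
A general plant cannot be feedback linearized, so we use predictive control. The use of an exponential controllability assumption together with a long horizon is standard; see \cite{grune}.

Choose a horizon $H>0$ and an optimization tolerance $\eta>0$. At time $t_j=jH$, let $\zeta_u$ be the solution of the learned model from $h(x(t_j))$ under an input $u:[t_j,t_{j+1}]\to\U_c$. Set
\[
\mathcal J_j(u)=\sup_{t_j\le t\le t_{j+1}}\exp(\lambda(t-t_j))\,|\zeta_u(t)-h(x_d(t))|,
\]
with $\mathcal J_j(u)=\infty$ if the solution escapes. On $[t_j,t_{j+1}]$, apply any input with
\begin{equation}\label{controller}
\mathcal J_j(u)\le\inf\mathcal J_j+2^{-j}\eta .
\end{equation}

\begin{theorem}\label{track}
Suppose (E) holds, $p=\infty$, and $z_d$ is trackable from distance $\delta$. There are $\delta'\in(0,\delta]$ and $H_0$ such that, for every $H\ge H_0$ and every ball $S$, there are $C,\eps_1>0$ with the following property. Let $s(t)$ and $s_d(t)$ be arbitrary signals in $S$. If $\eps,\eta\le\eps_1$ and $|e(0)|\le\delta'$, then the closed loop under \eqref{controller} exists for all $t\ge0$, and
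\begin{equation}\label{bound}
|e(t)|\le C\,2^{-t/H}\big(|e(0)|+\eta\big)+C\eps .
\end{equation}
One can take $\delta'=\delta$ under (P1), and under (P2) if $B$ is bounded. If $\eps=0$, then $e(t)\to0$ with no restriction on $s$ and $s_d$.
\end{theorem}

\begin{proof}
Write $K_c=\{z\in\Z:|z|\le c\}$ and $c_1=\sup|z_d|+M\delta$. Let $L_c$ be the constant of Theorem \ref{main} for $K_c$, chosen with $L_c\ge L_{c_1}$ for $c\ge c_1$. Below, $C$ and the required smallness of $\eps,\eta$ may depend on $c,H,S$, whereas $L_c$ depends only on $c$.

\textbf{Step 1: prediction.}
Suppose a plant trajectory with input $u$ stays in $K_c$ on $[t_j,t^*]$, where $t^*\le t_{j+1}$. We claim that, for small $\eps$, the solution $\zeta_u$ exists on this interval and
\begin{equation}\label{predict}
|\zeta_u(t)-\bar\tau(z(t))|\le C\eps .
\end{equation}
Let $\sigma$ solve $\dot\sigma=G_1(\sigma,z,u)$ from zero. Reset it to zero at fixed intervals, short enough to keep $|\sigma|\le1$. By Theorem \ref{main}, the curve $\tau(z(t),\sigma(t))$ stays within $C\eps$ of $\bar\tau(z(t))$. It starts within $C\eps$ of $\zeta_u(t_j)$, and it has a bounded number of jumps, each of size at most $C\eps$. Between jumps it solves the learned model with an error of at most $C\eps$. Gronwall's inequality, on a fixed compact neighborhood of this curve, proves the claim.

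\textbf{Step 2: one interval.}
Suppose $|e(t_j)|\le\delta$. The input from \eqref{trackable} keeps the plant in $K_{c_1}$. By \eqref{predict} and Theorem \ref{main}, its cost is at most $L_{c_1}M|e(t_j)|+C\eps$. Now apply \eqref{predict} to the input chosen in \eqref{controller}. For $t\in[t_j,t_{j+1}]$, as long as the plant remains in $K_c$, we obtain
\begin{equation}\label{step}
|\bar\tau(z(t))-\bar\tau(z_d(t))|\le L_{c_1}M\exp(-\lambda(t-t_j))|e(t_j)|+C\eps+2^{-j}\eta .
\end{equation}

\textbf{Step 3: confinement.}
We choose $c>c_1$ and $\delta'$, independently of $H$, so that $|e(t_j)|\le\delta'$ prevents the plant from reaching $|z|=c$ during the interval. In general, take $c=c_1+1$ and $\delta'=\min\{\delta,1/(2L_c^2M)\}$. For small $\eps,\eta$, inequality \eqref{step} gives $|e(t)|<1$ up to the first such time, which is a contradiction.

In the cases where Theorem \ref{exact} gives surjectivity, take $\delta'=\delta$. Let $\Gamma$ be the sum of $L_{c_1}M\delta+1$ and a uniform bound for $|\bar\tau|$ on $K_{c_1}$. We claim that there is $c>c_1$ such that, for small $\eps$, no path from $K_{c_1}$ to $\{|z|=c\}$ has $|\bar\tau|\le\Gamma$ throughout.

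Otherwise, there are pairs with $\eps_m\to0$ and such paths reaching $|z|=m$. The limit $T$ in ($*$) is a homeomorphism of $\Z$, so $|T|>\Gamma+1$ on $\Z\cap\{|z|=c'\}$ for some $c'>c_1$. For large $m$ in the subsequence, $|\bar\tau_m|>\Gamma$ on this compact set. The paths must cross it, which proves the claim. For this $c$ and small $\eps,\eta$, inequality \eqref{step} gives $|\bar\tau(z(t))|\le\Gamma$ while $z\in K_c$. So the plant cannot reach $|z|=c$.

\textbf{Step 4: iteration.}
Choose $H_0$ with $L_c^2M\exp(-\lambda H_0)\le1/4$. By \eqref{step} and the lower Lipschitz bound,
\[
|e(t_{j+1})|\le\tfrac14|e(t_j)|+C\eps+L_c2^{-j}\eta .
\]
For small $\eps,\eta$, this preserves $|e(t_j)|\le\delta'$. Iteration gives \eqref{bound} at the times $t_j$, and \eqref{step} gives it in between. If $\eps=0$, the encoded signals do not depend on $s$ or $s_d$.
\end{proof}

\subsection{The Number of Training Environments}
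In this section, $l\ge1$ and the environments are autonomous. A \emph{continuous symmetry} of the plant is the flow $\Theta_\theta$ of a bounded smooth field $Y\not\equiv0$ that commutes with every $f_u$.

\begin{theorem}\label{number}
The following statements hold for every $l\geq1$.
\begin{enumerate}
\item Condition (E) holds for $G_1=As$ and $G_2=As+b$ whenever $(A,b)$ is controllable. It also holds for a residual, hence dense, set of pairs $(G_1,G_2)$ in the Whitney $C^\infty$ topology.
\item Let the plant satisfy (P1) and have a continuous symmetry, and fix $\theta$ with $\Theta_\theta\ne\mathrm{id}$. Suppose that either
\begin{itemize}
\item[(a)] there is one environment and $G_1$ is complete, or
\item[(b)] the $G_i$ are analytic, $|G_i(s)|\le C(1+|s|)$, and (E) fails at some point.
\end{itemize}
Then there are an admissible model, points $s_0,s_1$, and encoders with a common bound $\Lambda$, such that $\max_i\sup|r_i|$ is arbitrarily small and
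\[
\tau(z,s_0)=z,\qquad \tau(z,s_1)=\Theta_\theta(z)\qquad\text{for all }z.
\]
\end{enumerate}
\end{theorem}

In part 2, a reference $z_d$ recorded at $s_1$ has the same encoding as the reference $\Theta_\theta(z_d)$ recorded at $s_0$. No controller that uses only the encoded signals can distinguish them. Thus two environments are necessary for Theorem \ref{main} with $p=\infty$. Among autonomous analytic environments of linear growth, (E) is necessary and sufficient for it.

\begin{proof}
\textbf{Part 1.} In the linear case, the brackets include the constant fields $\pm A^jb$, which span.

In general, put $X=G_2-G_1$. The fields $\ad_{G_1}^jX$ and $\ad_X^jG_1$, for $1\le j\le2l$, lie in $\Lo$. Let $\Sigma$ be the algebraic set of $2l$-jets of $(G_1,X)$ at which they fail to span. Where $G_1\ne0$, choose coordinates with $G_1=\partial_1$. The vectors $\ad_{G_1}^jX=\partial_1^jX$ then depend linearly and surjectively on the jet of $X$. The $l\times2l$ matrices of rank less than $l$ have codimension $l+1$. The same argument applies where $X\ne0$, and the set $G_1=X=0$ has codimension $2l$. So $\Sigma$ is a finite union of submanifolds of codimension greater than $l$. By Thom's transversality theorem \cite{gg}, the jets of a residual set of pairs are transverse to these submanifolds, and therefore miss them.

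\textbf{Part 2.} Take $\tau(z,s)=\Theta_{\chi(s)}(z)$ and $\hat f_u=f_u+\kappa Y$, with $\kappa$ constant. This model has the same brackets as the plant, so it is admissible. We have
\[
r_i=(G_i\chi-\kappa)\,Y\circ\tau,\qquad |\tau|\le|z|+|\chi|\sup|Y|,
\]
where $G_i\chi$ is the derivative of $\chi$ along $G_i$. After an affine rescaling of $\chi$, it suffices to construct one of the following:
\begin{itemize}
\item[(i)] a smooth function $\chi$ with $G_i\chi=1$ for all $i$;
\item[(ii)] two points $s_0,s_1$ and uniformly bounded smooth functions $\chi$ with $\chi(s_0)=0$, $\chi(s_1)=1$ and $\max_i\sup|G_i\chi|$ arbitrarily small.
\end{itemize}

Assume (a), and let $\psi^t$ be the flow of $G_1$. If $\R^l$ is a single orbit, then $l=1$ and $G_1$ has no zero, so $\chi=\int ds/G_1$ gives (i). Otherwise, choose $s_0,s_1$ on different orbits. For $t_1>0$, take a smooth $\xi:\R^l\to[0,1]$ that equals $0$ on $\psi^{[0,t_1]}(s_0)$ and $1$ on $\psi^{[0,t_1]}(s_1)$. The average $\chi=t_1^{-1}\int_0^{t_1}\xi\circ\psi^t\,dt$ satisfies $|G_1\chi|\le1/t_1$, which gives (ii).

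Assume (b). The Lie algebra generated by the $G_i$ is $\mathcal L=\R G_1+\Lo$, and $[\mathcal L,\mathcal L]\subset\Lo$. We distinguish two cases.

Suppose first that $\mathcal L$ spans everywhere. By Chow's theorem \cite{jurdjevic}, any two points are joined by a word. The flows $\psi_i^t$ of the $G_i$ preserve the spaces $\Lo(s)$. Indeed, for $X\in\Lo$, the curve $t\mapsto((\psi_i^{-t})_*X)(s)$ is analytic, and all its derivatives at zero lie in $\Lo(s)$. Hence $\dim\Lo(s)$ is constant, and it equals $l-1$ because (E) fails. Define a smooth one-form $\varpi$ by $\varpi(\Lo)=0$ and $\varpi(G_1)=1$. For $X,X'\in\mathcal L$, the functions $\varpi(X)$ and $\varpi(X')$ are constant, so $d\varpi(X,X')=-\varpi([X,X'])=0$. Thus $\varpi=d\chi$ on $\R^l$, which gives (i).

Suppose next that $\mathcal L$ does not span at some $s_0$. Nagano's theorem \cite{nagano} partitions $\R^l$ into connected immersed submanifolds, called leaves, with tangent spaces $\mathcal L(s)$. The leaf through $s_0$ has dimension less than $l$. Choose $s_1$ outside it. For $0<\gamma\le1$, let $d_\gamma$ be the distance of the Riemannian norm
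\[
|v|_\gamma=\min\Big\{|(a,b)|:\ v=\sum_ia_iG_i(s)+\gamma b,\ \ a\in\R^{n_e},\ b\in\R^l\Big\}.
\]
This is the usual Riemannian approximation of a control distance. Its balls are bounded, by linear growth.

We claim that $d_\gamma(s_0,s_1)\to\infty$ as $\gamma\to0$. Otherwise, along a sequence $\gamma\to0$, there are curves on $[0,1]$ from $s_0$ to $s_1$ with uniformly bounded coefficients $(a,b)$. They are uniformly bounded and uniformly Lipschitz. Pass to a uniform limit of the curves and a weak limit of $a$. The limit curve joins $s_0$ to $s_1$ and solves $\dot s=\sum_ia_i(t)G_i(s)$. The $G_i$ are tangent to the leaves, so by uniqueness of solutions the leaf containing $s(t)$ is locally constant in $t$. This is a contradiction.

The Lipschitz function $\min\{1,d_\gamma(s_0,\cdot)/d_\gamma(s_0,s_1)\}$ is constant outside a compact set. Since $|G_i|_\gamma\le1$, its derivatives along the $G_i$ are at most $1/d_\gamma(s_0,s_1)$ in absolute value almost everywhere. Mollification at a sufficiently small scale at most doubles this bound and changes the values arbitrarily little. An affine correction of the values at $s_0,s_1$ gives (ii).
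\end{proof}

This obstruction uses a symmetry, in agreement with the equivariance viewpoint of \cite{ahuja}. For most plants, one environment is enough at zero loss.

\begin{theorem}\label{rigid}
Suppose finitely many fields in the ideal $\Lo$ of the plant have an isolated common zero. If $\eps=0$ in one arbitrary autonomous environment, even $G_1=0$, then $\tau$ does not depend on $s$, and the conclusions of Theorems \ref{exact} and \ref{track} hold.

The hypothesis on the plant holds outside the zero set of a nonzero polynomial in finitely many of its Taylor coefficients at one point. This is true both for general plants and within the class \eqref{chain}.
\end{theorem}
\begin{proof}
Write $\tau_s=\tau(\cdot,s)$. The brackets of the fields $V_{u,1}$ are the fields $(X,0)$, where $X$ is a bracket of the plant. By Lemma \ref{related}, each $\tau_s$ relates $X$ to the corresponding bracket $\hat X$ of the model. In particular, $\tau_s$ is a local diffeomorphism.

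Let $z^*$ be the isolated common zero. Then $\tau_s(z^*)$ is an isolated common zero of the corresponding fields of the model. By continuity, it does not depend on $s$. The set $\{z:\tau_s(z)=\tau_0(z)\}$ is therefore nonempty and closed. It is invariant under the local flows of the brackets, which span, so it is also open. Hence $\tau_s=\tau_0$, and Theorems \ref{exact} and \ref{track} apply with $l=0$.

For the last statement, consider first the class \eqref{chain}, with $d=nk$. Let $\mathbf X$ be the matrix whose columns are the fields \eqref{frame}, and let $X=f_{\mathbf 1_1}-f_0$. For $1\le j\le d$, put
\[
Y_j=\ad_X^{3j}f_0,\qquad
\tilde Y_j=\det(\mathbf X(0))\,Y_j-\mathbf X\operatorname{adj}(\mathbf X(0))\,Y_j(0).
\]
The fields $\tilde Y_j$ lie in $\Lo$ and vanish at zero. Let $v$ be the first coordinate of $q^{(k-1)}$, and let $\Delta$ be the Jacobian determinant at zero of the $v$-components of $\tilde Y_1,\dots,\tilde Y_d$. It is a polynomial in the Taylor coefficients of the plant. If $\Delta\ne0$, the common zero is isolated.

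To see that $\Delta$ is not the zero polynomial, let $\xi_1,\dots,\xi_d$ be the coordinates of $z$, and take $B=I$ and $F=\mathbf 1_1\sum_j\xi_jv^{3j}$. Then $X=\partial_v$ and $Y_j=(\kappa_j\xi_j+O(|z|^2))\partial_v$ with $\kappa_j>0$, so $\Delta\ne0$. For general plants, use the same formulas in a chart, with $n=1$, $k=d$, and two of the fields $f_u$ in place of $f_0$ and $f_{\mathbf 1_1}$. The same jet shows that the polynomial is nonzero.
\end{proof}

\section{Results}
This section applies the theorems to spacecraft models. The results are analytical, and no simulations are reported.

\subsection{Results for Rigid-Body Attitude Dynamics}
Let $\Z=SO(3)\times\R^3$, and write $[\omega]$ for the matrix of the cross product with $\omega$. The dynamics are
\begin{equation}\label{attitude}
\dot R=R[\omega],\qquad J\dot\omega=(J\omega)\times\omega+\mu(u),\qquad J=\operatorname{diag}(J_x,J_y,J_z).
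\end{equation}
The positive inertia matrix $J$ and the continuous torque map $\mu$ are unknown. This system has no global representation of the form \eqref{chain}, since $\Z$ is not a Euclidean space.

\begin{corollary}
Suppose the differences $\mu(u)-\mu(u')$ span $\R^3$, or span the plane of the first two axes while $J_x\ne J_y$.
\begin{enumerate}
\item For every $l\ge1$, Theorem \ref{main} holds with two generic autonomous environments. With any single complete autonomous environment, an arbitrarily small uniform residual is compatible with an attitude ambiguity of $\pi$ radians.
\item Let $\mu(u)=u\in\R^3$, and let the reference satisfy $\dot R_d=R_d[\omega_d]$ with $\omega_d$ and $\dot\omega_d$ bounded. Under (E), Theorem \ref{track} holds with $\delta'=\delta$ for every $\delta$, provided $\U_c$ is large enough. In particular, no initial attitude is excluded.
\end{enumerate}
\end{corollary}
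\begin{proof}
For constant $u$, $|J\omega|$ changes at a rate of at most $|\mu(u)|$, so $f_u$ is complete. The group $\pi_1(\Z)$ has order two. The rank computation is classical \cite{crouch}. The ideal $\Lo$ contains $\partial_{\omega_x}$ and $\partial_{\omega_y}$. It contains $\partial_{\omega_z}$ either directly or because
\[
[\partial_{\omega_x},[\partial_{\omega_y},f_u]]=\frac{J_x-J_y}{J_z}\,\partial_{\omega_z}.
\]
The brackets of these three fields with $f_u$ have attitude components $R[\mathbf 1_j]$, $j=1,2,3$. So (P1) holds. The maps $\Theta_\theta(R,\omega)=(\exp(\theta[\mathbf 1_3])R,\omega)$ form a continuous symmetry, and Theorem \ref{number} with $\theta=\pi$ gives part 1.

For part 2, we verify \eqref{trackable}. A motion $R=R_d\exp[\xi]$ has $\omega=\exp(-[\xi])\omega_d+\Xi(\xi)\dot\xi$, where the smooth matrix $\Xi(\xi)$ is invertible for $|\xi|\le\pi$. Every initial state can thus be represented with $|\xi(t_0)|\le\pi$ and $|\xi(t_0)|+|\dot\xi(t_0)|\le C|e(t_0)|$. Let $\xi$ be the cubic polynomial with these initial data and $\xi=\dot\xi=0$ at $t_0+1$, and let it be zero afterwards. Then $|e(t)|\le C|e(t_0)|$ up to time $t_0+1$, and $e(t)=0$ later. The required torque is bounded in terms of $\delta$, $J$ and the bounds on the reference.
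\end{proof}

\subsection{Results for the Environments of Zhang and Xie}
The experiments in \cite{zx} use $\dot\theta=\omega$ and $\dot\omega=F(\omega)+J^{-1}u$, with $G_1=5-s$ and $G_2=5s^2-5$. The difference $G_2-G_1=5s^2+s-10$ has two real zeros, so the rank hypothesis of \cite{zx} does not hold on all of $\R$. At these zeros, $[G_1,G_2-G_1]=(5-s)(10s+1)\ne0$. Hence (E) holds everywhere, and Theorems \ref{main} and \ref{track} apply.

With $G_1$ alone, take any $c\in\R^3$ and set
\[
\hat\theta=\theta-c\log(5-s),\qquad \hat\omega=\omega+c,\qquad \hat F(\hat\omega)=F(\hat\omega-c),\qquad \hat B=J^{-1}.
\]
This encoder depends on $s$, yet its residual is zero wherever $s<5$. This is consistent with the failure of single-environment training reported in \cite{zx}.

\section{Discussion}
In this work, we showed that the latent prediction loss controls the identification error of a general nonlinear system at a linear rate, and that its uniform version controls the tracking error. The environments must differ only in the sense of a bracket condition, which two generic environments satisfy in every dimension. For a rigid spacecraft, two is the exact number needed for a uniform guarantee.

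Some limitations remain. The vector fields are smooth, the state manifold is known, and the loss is a population quantity with exact time derivatives. The bi-Lipschitz constant and the thresholds on $\eps$ come from compactness and are not explicit. The tracking bound needs a uniform residual, and the controller needs an approximate global solution of an optimization problem that may be nonconvex. Finally, Theorem \ref{rigid} is proved only at zero loss. Explicit constants and guarantees for noisy sampled observations are natural next steps.

\end{document}
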